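\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\unsat}{\mathrm{unsat}}

\begin{document}

\title{Groups Times Portals: An ETH Lower Bound for the\\ Fair $k$-median Problem in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fair $k$-median problem, the share of each of $l$ disjoint groups in every cluster must lie in a prescribed interval. For metrics of doubling dimension $d$, Wu, Feng and Wang gave a $(1+\epsilon)$-approximation without fairness violation in time $n^{l(d\log n/\epsilon)^{O(d)}}$. The exponent is the number of groups times the number of portals of a split-tree. We prove that such a product is unavoidable when $l$ is part of the input. Under the randomized Exponential Time Hypothesis, a $(1+\epsilon)$-approximation needs time $n^{l(d/\epsilon)^{\Omega(d)}}$, provided that $d\ge C$, $0<\epsilon\le cd$ and $(\log n)^C\le (d/\epsilon)^d\le n^c$, for absolute constants $c,C>0$. In this range, the known exponent is optimal up to the constant in $O(d)$ whenever $d/\epsilon\ge(\log n)^{\Omega(1)}$. The bound also covers large ratios. For example, time $n^{O(l)}$ gives no constant ratio already in dimension $O(\log\log n/\log\log\log n)$. The proof lays out a gap satisfiability instance on a product of small graphs, and scales the factors geometrically to keep the doubling dimension low.
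\end{abstract}

\section{Introduction}

A clustering that looks only at distances may separate people by a protected attribute. Chierichetti et al.~\cite{CKLV} addressed this by asking that two groups be balanced in every cluster. Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera} extended the model to $l$ groups, where group $i$ must form between an $\alpha_i$ and a $\beta_i$ fraction of each cluster. With the $k$-median objective, this is the fair $k$-median problem.

If the constraints may be violated by one client per group and cluster, a constant ratio is achievable in polynomial time \cite{Bercea}. Exact fairness is more expensive. Wu, Feng and Wang \cite{WFW} and Dai, Makarychev and Vakilian \cite{DMV} obtained ratio $O(\log k)$ in time $n^{O(l)}$. For doubling dimension $d$, the first of these papers also gives an approximation scheme. It runs a dynamic program on the split-tree of Talwar \cite{Talwar}, with $(d\log n/\epsilon)^{O(d)}$ portals per block and separate counters for every group at every portal. Its analysis gives the running time
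\begin{equation}\label{eq:upper}
n^{\,l\cdot(d\log n/\epsilon)^{O(d)}}.
\end{equation}
One may hope to pay for the groups and for the portals separately, or to drop the portals and settle for a constant ratio. Counters can sometimes be merged: for the related pairwise notion of fairness, Vakilian \cite{Vak} recently replaced the $l$ counters of the tree algorithm by one or two integers.

The lower bounds that we know do not decide this question. Fair $k$-median is NP-hard \cite{CKLV}, and with two groups it is as hard to approximate as soft uniform capacitated $k$-median \cite{Band}. Fair assignment under the $k$-center objective is NP-hard to approximate below $3$ \cite{Bercea}. In models with overlapping groups, pairwise fair $k$-median is NP-hard to approximate within $n^{1-\delta}$ \cite{Band}, and fair $k$-means is NP-hard to approximate below $3$ on the line \cite{CMSD}. The cost of portals has been studied most closely for Euclidean TSP. There, a doubly exponential dependence on $d$ is necessary \cite{Trevisan}, and time $2^{\Theta(1/\epsilon^{d-1})}$ is optimal for fixed $d$ under Gap-ETH \cite{KNW}. These two results concern ratios close to $1$ and have no counterpart of the factor $l$.

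\section{Results and Techniques}

Our main result is a trade-off between the ratio, the dimension and the number of groups. The parameter $\epsilon$ may be much larger than $1$.

\begin{theorem}\label{thm:main}
Assume the randomized ETH. There are absolute constants $c,C>0$ with the following property. Let an integer $d=d(n)$ and a rational $\epsilon=\epsilon(n)$ be computable in time $n^{O(1)}$, and put $M=(d/\epsilon)^d$. Suppose that for all large $n$,
\[
d\ge C,\qquad 0<\epsilon\le cd,\qquad (\log n)^C\le M\le n^c .
\]
Then no randomized algorithm with running time $2^{n^c}\cdot n^{O(lM^c)}$ is a $(1+\epsilon)$-approximation for all fair $k$-median instances of size $n$ and doubling dimension at most $d$.
\end{theorem}

If in addition $d/\epsilon\ge(\log n)^{\Omega(1)}$, then the exponent in \eqref{eq:upper} is $lM^{O(1)}$, so it is optimal up to the constant in $O(d)$. The factor $2^{n^c}$ shows that the product cannot be replaced by a sum. Indeed, it excludes time $n^{O(l)+(d\log n/\epsilon)^{O(d)}}$ whenever the second summand is at most $n^{c/2}$. We record three special cases.

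\begin{corollary}\label{cor:cases}
Assume the randomized ETH. There are absolute constants $c',C'>0$ such that none of the following algorithms exists for doubling dimension $d$, where $d=d(n)$ is computable in time $n^{O(1)}$.
\begin{enumerate}
\item For fixed $d\ge C'$: a $(1+1/\lceil\log n\rceil)$-approximation in time $n^{O(l(\log n)^{c'd})}$.
\item For $C'\frac{\log\log n}{\log\log\log n}\le d\le c'\frac{\log n}{\log\log n}$: a constant-factor approximation in time $n^{O(l\,d^{c'd})}$.
\item For $C'\log\log n\le d\le c'\log n$: a $c'd$-approximation in time $n^{O(l\,2^{c'd})}$.
\end{enumerate}
\end{corollary}

In these statements the number of groups is part of the input and grows with $n$. The fairness intervals are narrow and are chosen by the reduction. When $d$ and $\epsilon$ are both constant, Theorem~\ref{thm:main} does not apply. For that case we prove a bound of the same shape under Gap-ETH, with base $2$ in place of $n$ (Corollary~\ref{cor:gap}).

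The reduction starts from a system of equations, each saying that exactly one of its Boolean variables is true. A variable becomes a large cluster that has two states. An equation becomes a single client, who must join a cluster in the true state. If equations of the same color are far apart, then a violated equation forces clients of its color to travel far. The difficulty is to have few colors and low dimension at the same time. A bounded-degree expander on $N$ vertices has doubling dimension $\Theta(\log N)$, so an arbitrary hard system will not do.

We therefore transform the system so that it maps to a power $H^s$ of a bounded-degree graph $H$ with $2^{O(d)}$ vertices. Each new coordinate divides the number of equations per location by $2^{\Omega(d)}$, and costs only a constant factor in soundness. To add a coordinate, we split the constraints at each location into batches and run one fixed PCP of proximity on all batches. The idea of running one such verifier in parallel comes from the work of Guruswami, Lin, Ren, Sun and Wu \cite{GLRSW} on parameterized inapproximability. Here the step must also preserve all earlier coordinates, so that it can be iterated.

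Finally, we give coordinate $i$ the weight $2^{-i}$. The doubling dimension then stays $O(d)$ however many coordinates there are. With $s$ coordinates, the number of colors drops by a factor $2^{\Omega(ds)}$ and the gap is $1+d\,2^{-O(s)}$. Taking $s=\Theta(\log(d/\epsilon))$ gives the theorem.

\section{Preliminaries}

Logarithms are to base $2$, and $[m]=\{1,\ldots,m\}$.

\begin{definition}[doubling dimension]
A metric space $(X,dist)$ has doubling dimension at most $d$ if, for every $r>0$, each ball of radius $2r$ is covered by at most $2^d$ balls of radius $r$.
\end{definition}

\begin{definition}[the fair $k$-median problem]
An instance consists of a metric on $X=\mathcal C\cup\mathcal F$, a partition of the clients $\mathcal C$ into $l$ groups (colors), bounds $0\le\alpha_i\le\beta_i\le1$ for each color $i$, and an integer $k$. Its size is $n=|X|$. A set of $T$ clients is \emph{fair} if, for every $i$, it has between $\alpha_iT$ and $\beta_iT$ clients of color $i$. A solution assigns the clients to at most $k$ facilities of $\mathcal F$ so that each facility serves a fair set. Its cost is the total distance from the clients to their facilities.
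\end{definition}

A disjoint union of fair sets is fair. A randomized algorithm is an $r$-approximation if, on every feasible instance, it returns with probability at least $2/3$ a solution of cost at most $r$ times the optimum.

A \emph{3CNF} is a list of clauses, each with one to three literals. We reserve the word \emph{formula} for a 3CNF in which every variable occurs in at most three clauses. We write $\unsat(\varphi)$ for the least \emph{number} of clauses of $\varphi$ violated by an assignment. By sparsification \cite{IPZ}, the randomized ETH implies that no randomized algorithm decides 3CNFs with $N_0$ clauses in time $2^{o(N_0)}$.

We use two known results. The first is the quasi-linear PCP theorem, followed by the standard reduction of occurrences \cite{PY}.

\begin{lemma}[\cite{BS,Dinur}]\label{lem:pcp}
There are constants $\eta_0\in(0,1)$ and $C_0$, and a polynomial-time algorithm that maps a 3CNF with $N_0$ clauses to a formula $\varphi$ with at most $N$ variables and at most $N$ clauses, where $N=O(N_0(\log N_0)^{C_0})$. If the input is satisfiable, so is $\varphi$. Otherwise $\unsat(\varphi)\ge\eta_0N$.
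\end{lemma}

The second is the existence of PCPs of proximity, also called assignment testers \cite{BGHSV,DR}. We state Dinur's version, with each constraint written as a constant number of clauses.

\begin{lemma}[\cite{Dinur}]\label{lem:tester}
There are a constant $\rho_0>0$ and a polynomial-time algorithm that maps a Boolean circuit to a 3CNF $\Psi$ over the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment of $\Psi$. If an input differs from every accepted input in at least a $\theta$ fraction of positions, then each of its extensions violates at least a $\rho_0\theta$ fraction of the clauses.
\end{lemma}

We also use explicit binary linear codes of constant rate and constant relative distance $\delta_0$ \cite{Justesen}, and explicit expanders. For a constant $D_0$ and every $j$, one can build in polynomial time a multigraph on $j$ vertices, of maximum degree at most $D_0$, in which every set $S$ of at most $j/2$ vertices has at least $|S|$ outgoing edges (see \cite{Dinur}).

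\section{Layouts of Formulas on Product Graphs}

Two vertices of a graph are \emph{close} if they are equal or adjacent. In the strong product $G\boxtimes H$, two pairs are close exactly when they are close in both coordinates. We write $H^s$ for the $s$-fold strong product and $|H|$ for the number of vertices of $H$.

\begin{definition}[layout]
A $(G,b)$-layout of a formula is a map $h$ that places its variables and clauses at vertices of $G$. Each vertex receives at most $b$ variables and at most $b$ clauses, and $h(x)$ is close to $h(Q)$ whenever the variable $x$ occurs in the clause $Q$.
\end{definition}

\subsection{One Verifier for All Batches}

An \emph{$m$-batch} is a 3CNF on $y_1,\ldots,y_m$ whose clauses have pairwise disjoint sets of variables. It has at most $m$ clauses.

\begin{lemma}\label{lem:verifier}
There is a constant $\rho>0$ such that the following holds. In time $m^{O(1)}$ one can build a 3CNF $\Psi$, with $|\Psi|$ clauses, on variables $w_1,\ldots,w_L$, $y_1,\ldots,y_m$ and auxiliary variables. For each $m$-batch $\psi$, one can compute in time $m^{O(1)}$ a string $w(\psi)$ such that, when $w=w(\psi)$:
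\begin{enumerate}
\item every $y$ that satisfies $\psi$ extends to a satisfying assignment of $\Psi$;
\item if $y$ violates $v$ clauses of $\psi$, then every extension violates at least $\rho v|\Psi|/m$ clauses of $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Describe $m$-batches by bit strings of a common length $m^{O(1)}$. Let $w(\psi)\in\{0,1\}^L$ be the encoding of the description of $\psi$ by a linear code of relative distance $\delta_0$. Consider a circuit with $2mL$ inputs. It accepts if the first half consists of $m$ copies of some $w(\psi')$, and the second half consists of $L$ copies of an assignment $y'$ satisfying $\psi'$. Codewords can be recognized and inverted by linear algebra, so the circuit has size $m^{O(1)}$.

Suppose that $y$ violates $v$ clauses of $\psi$. Compare the input made from $(w(\psi),y)$ with an accepted input made from $(w(\psi'),y')$. If $\psi'\ne\psi$, they differ in at least a $\delta_0/2$ fraction of positions. If $\psi'=\psi$, then $y'$ differs from $y$ in at least $v$ variables, because the clauses are disjoint, so the fraction is at least $v/(2m)$. Since $v\le m$, the fraction is at least $\delta_0v/(2m)$ in both cases. Apply Lemma~\ref{lem:tester}, identify all copies of each $w_j$ and of each $y_j$, and take $\rho=\rho_0\delta_0/2$.
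\end{proof}

\subsection{Adding One Coordinate}

\begin{lemma}\label{lem:step}
There are absolute constants $C_1$ and $D$ such that, for every $m\ge C_1$, one can build in time $m^{O(1)}$ a graph $H$ of maximum degree at most $D$, with $|H|\le m^{C_1}$, that has the following property. Given a formula $\varphi$ with a $(G,b)$-layout, where $b\ge m$, one can compute in time polynomial in $|\varphi|$, $|G|$ and $m$ a formula $\varphi'$ with a $(G\boxtimes H,\,C_1b/m)$-layout. If $\varphi$ is satisfiable then so is $\varphi'$, and
\[
\unsat(\varphi')\ge\frac{|H|}{C_1m}\,\unsat(\varphi).
\]
\end{lemma}

\begin{proof}
\emph{The graph.} Take $\Psi$ from Lemma~\ref{lem:verifier}. For each variable of $\Psi$, fix an expander on the set of its occurrences. Write $\gamma(o)$ for the clause containing the occurrence $o$. The vertices of $H$ are the clauses of $\Psi$. Distinct clauses $\gamma(o)$ and $\gamma(o')$ are adjacent if $\{o,o'\}$ is an expander edge. Thus $|H|=|\Psi|$, and the maximum degree is at most $D=3D_0$.

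\emph{Rows.} For a vertex $a$ of $G$, let $W_a$ consist of the variables placed at $a$ and the variables of the clauses placed at $a$. Then $|W_a|\le4b$, and each variable belongs to at most four of these sets. Put $t=\lceil32b/m\rceil\le33b/m$. We give every variable a \emph{row} in $[m]$, so that each $W_a$ has at most $t$ variables in each row, and distinct variables of a clause have distinct rows. This can be done greedily. When a variable is processed, each set $W_a$ containing it has at most $4b/t\le m/8$ full rows, and at most six other variables share a clause with it. So at most $m/2+6<m$ rows are forbidden, taking $C_1>12$.

\emph{Batches.} Say that two clauses placed at $a$ conflict if some row has a variable in each of them. A clause uses at most three rows. Each row has at most $t$ variables in $W_a$, and each variable occurs in at most three clauses. So a clause conflicts with fewer than $9t$ others, and the clauses at $a$ split into at most $9t$ conflict-free sets. In each such set $J$, rename the variable of row $j$, if there is one, as $y_j$. This gives an $m$-batch $\psi_J$.

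\emph{The new clauses.} Take one copy $\Psi_J$ of $\Psi$ for each $J$. In it, $y_j$ stands for the variable of $\varphi$ that has row $j$ and occurs in $J$, if there is one. All other variables of $\Psi_J$ are private to $J$. Every variable now corresponds to a single variable $u$ of $\Psi$: in particular, a variable of $\varphi$ in row $j$ corresponds to $y_j$ in all its batches. Replace it by a \emph{cloud} with one copy for each occurrence $o$ of $u$ in $\Psi$, and use that copy at the occurrence $o$. For a private variable $w_j$ of $J$, add a unit clause for each copy, setting it to the $j$-th bit of $w(\psi_J)$. For every other cloud, add two clauses for each expander edge, saying that its endpoints are equal. If $\varphi$ is satisfiable, then so is this 3CNF, by Lemma~\ref{lem:verifier}(1).

\emph{The layout.} If $J$ is at $a$, place the clause $\gamma$ of $\Psi_J$ at $(a,\gamma)$, and the copy $o$ of a private variable of $J$ at $(a,\gamma(o))$. Place the copy $o$ of a variable $x$ of $\varphi$ at $(h(x),\gamma(o))$. Place each unit or equality clause together with one of its variables. Every clause is then close to its variables in $G\boxtimes H$.

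A clause $\gamma$ has at most three occurrences. For each of them, $(a,\gamma)$ receives at most $t$ copies of variables of $\varphi$ and at most $9t$ copies of private variables. It therefore receives at most $30t$ variables and at most $9t+60D_0t$ clauses. Each copy occurs in at most three clauses of the $\Psi_J$, and in at most $D_1=3+2D_0$ clauses altogether.

\emph{Soundness.} Suppose that an assignment violates $v$ of the new clauses. Decode each cloud of a variable $w_j$ to its prescribed value, and every other cloud by majority. Empty clouds are decoded arbitrarily. By expansion, the number of copies that disagree with their decoded value is at most the number of violated unit and equality clauses. Hence the decoded assignment violates at most $3v$ clauses of the $\Psi_J$ in total. If it violates $v_J$ clauses of $J$, Lemma~\ref{lem:verifier}(2) gives
\[
3v\ge\frac{\rho|\Psi|}{m}\sum_Jv_J\ge\frac{\rho|H|}{m}\,\unsat(\varphi).
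\]

\emph{Occurrences.} Finally, replace each variable by one new copy for each clause containing it. Join these copies by a cycle of implications, and place the copies and the implications where the variable was. The result $\varphi'$ is a formula, and the loads grow by a factor of at most $D_1+1$. Copies that disagree violate an implication, and their variable was in at most $D_1$ clauses. So $\unsat$ falls by a factor of at most $D_1$. All the factors lost are absolute constants, and we choose $C_1$ large enough to cover them.
\end{proof}

\subsection{From Clauses to Equations}

An \emph{equation} is a set $e$ of at most three Boolean variables, read as $\sum_{v\in e}z_v=1$.

\begin{lemma}\label{lem:system}
Let $\varphi$ be a formula with at most $N$ variables and at most $N$ clauses. Let $m\ge C_1$ and $s\ge1$ satisfy $m^s\le N$, and let $H$ be the graph of Lemma~\ref{lem:step}. In time $N^{O(1)}$ one can compute a system $E$ of equations, and a map $h$ from its variables and equations to the vertices of $H^s$, such that:
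\begin{enumerate}
\item every variable is in at least one and at most ten equations, and $h(v)$ is close to $h(e)$ whenever $v\in e$;
\item each vertex receives at most $4N(C_1/m)^s$ equations;
\item if $\varphi$ is satisfiable, then so is $E$;
\item if $\unsat(\varphi)\ge\eta_0N$, then every assignment violates at least $\eta|E|$ equations, where $\eta=\eta_0C_1^{-2s}/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Place all of $\varphi$ at a single vertex and apply Lemma~\ref{lem:step} $s$ times. After $i$ steps the load bound is $b_i=N(C_1/m)^i$, which is at least $m$ for $i<s$. All intermediate sizes are at most $b_i|H|^i\le N^{C_1+1}$. We obtain a formula $\varphi_s$ with an $(H^s,b_s)$-layout. If $\unsat(\varphi)\ge\eta_0N$, then
\[
\unsat(\varphi_s)\ge\eta_0N\Big(\frac{|H|}{C_1m}\Big)^s=\eta_0C_1^{-2s}\,b_s|H|^s .
\]

Now apply the usual reduction to one-in-three satisfiability \cite{Schaefer}. For each variable $x$, place variables $z_x,z_{\neg x}$ and the equation $z_x+z_{\neg x}=1$ at $h(x)$. Write each clause $Q$ as $A_1\vee A_2\vee A_3$, repeating literals if necessary. Place at $h(Q)$ four fresh variables and the equations
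\[
z_{\neg A_1}+u_1+u_2=1,\qquad u_2+z_{A_2}+u_3=1,\qquad u_3+u_4+z_{\neg A_3}=1 .
\]
Given consistent values of the literals, these have a solution exactly when the clause is true. This proves (1), (2) and (3). A false clause forces a violation among its own equations or those of its variables, and one equation is blamed by at most three clauses. So at least $\unsat(\varphi_s)/3$ equations are violated. As $|E|\le4b_s|H|^s$, (4) follows.
\end{proof}

\section{A Lower Bound for the Fair $k$-median Problem in Doubling Metrics}

Fix $m$, $s$, $H$, $E$, $h$ and $\eta$ as in Lemma~\ref{lem:system}, and put
\[
R=\Big\lfloor\frac{\log m}{8\log(D+1)}\Big\rfloor,\qquad \lambda=2^{-s}.
\]
We assume that $m\ge m_0$, where the constant $m_0$ is large enough that $R\ge1$ and $8C_1\le m^{1/4}$.

\subsection{The Weighted Product Metric}

Let $\Lambda=R+1$, and let $\delta$ be the shortest-path metric of $H$ truncated at $\Lambda$. A point $x$ has a \emph{location} $(x_1,\ldots,x_s)$ in $H^s$, a \emph{side} $\sigma_x\in\{0,1\}$ and a real \emph{offset} $\tau_x$. Define
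\[
dist(x,y)=\sum_{i=1}^s2^{-i}\max\{\delta(x_i,y_i),\,|\sigma_x-\sigma_y|\}+|\tau_x-\tau_y| .
\]
Every term satisfies the triangle inequality, so this is a metric. The sides will make all intended moves equally expensive, which is needed when $\epsilon$ is small.

\begin{lemma}\label{lem:dim}
There is an absolute constant $A\ge1$ such that every finite set of such points has doubling dimension at most $A\log m$, whatever the value of $s$.
\end{lemma}

\begin{proof}
Consider the ball of radius $2r$ around $x$. Let $j\ge0$ be the least integer with $\Lambda2^{-j}\le r/2$. The coordinates $i>j$ contribute at most $r/2$ to any distance. Cover the possible offsets by eight intervals of length $r/2$. Classify the points of the ball by their side, their interval, and their coordinates $i\le\min\{j,s\}$. Each class has diameter at most $r$, so it lies in a ball of radius $r$ around any of its points.

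It remains to count the classes. If $j\ge1$, minimality gives $r<4\Lambda2^{-j}$. Hence a point $y$ of the ball satisfies $\delta(x_i,y_i)\le2^{i+1}r<\Lambda2^{i-j+3}$. For $i\le j-3$ this bound is at most $\Lambda$, so it also bounds the distance in $H$. These bounds sum to less than $2\Lambda$, and a ball of radius $u$ in $H$ has at most $(D+1)^u$ vertices. So the coordinates $i\le j-3$ have at most $(D+1)^{2\Lambda}$ joint values. At most three further coordinates are used. The number of classes is therefore at most $16|H|^3(D+1)^{2\Lambda}=m^{O(1)}$.
\end{proof}

\subsection{Reduction to the Fair $k$-median Problem}

\subsubsection{Fairness Bounds}

All clusters obey the same bounds, yet different clusters must represent different variables. The next lemma achieves this through their sizes. The colors are $0,1,\ldots,q$, and $\mathbf 1_S$ denotes the indicator vector of a set $S$ of colors.

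\begin{lemma}\label{lem:bounds}
Given integers $q\ge1$ and $K\ge10$, one can compute fairness bounds in time $(qK)^{O(1)}$ with the following property. For every $S\subseteq[q]$ with $1\le|S|\le10$, one can compute in time $(qK)^{O(1)}$ an integer $T_S$ with $K<T_S\le(qK)^{O(1)}$, and a vector $a^S$ of color counts with sum $T_S-1$, such that:
\begin{enumerate}
\item both $a^S$ and $a^S+\mathbf 1_S$ are fair;
\item for every fair set of size $T\in[T_S-K,T_S+K]$ there is $z\in\{0,1\}$ such that, for all $i\in[q]$, the set has $a^S_i+z\,\mathbf 1_S(i)$ clients of color $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's estimates, there is an integer $p$ with $6qK<p\le(qK)^{O(1)}$ such that $(p/2,p]$ contains $q$ distinct primes $p_1,\ldots,p_q$. Put $Z=p^{13}$ and
\[
\alpha_0=0,\quad\beta_0=1,\qquad\alpha_i=\frac1{p_i}-\frac1Z,\quad\beta_i=\frac1{p_i}\quad(i\in[q]).
\]
Let $I=[Z-p^{12},Z-1]$. For an integer $T\in I$, the interval $[\alpha_iT,\beta_iT]$ ends at $T/p_i$ and has length $T/Z\in[1-1/p,1)$. The fractional part of $T/p_i$ is at most $1-1/p$. So the interval contains exactly one integer, namely $\lfloor T/p_i\rfloor$. Thus a set of size $T\in I$ is fair if and only if it has $\lfloor T/p_i\rfloor$ clients of each color $i\in[q]$.

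Let $\Pi=\prod_{i\in S}p_i\le p^{10}$. Since $p^{12}-2K\ge p\Pi$, there are $p$ consecutive multiples of $\Pi$ whose $K$-neighborhoods lie in $I$. For $j\in[q]\setminus S$, the number $\Pi$ is invertible modulo $p_j$, and $p<2p_j$. So these multiples take each residue modulo $p_j$ at most twice, and at most $2(2K+1)\le6K$ of them are within $K$ of a multiple of $p_j$. As $6qK<p$, one of them is at distance more than $K$ from the multiples of every such $p_j$. Call it $T_S$.

Put $a^S_i=\lfloor(T_S-1)/p_i\rfloor$ for $i\in[q]$, and give the remainder to color $0$. The remainder is nonnegative because $\sum_i1/p_i\le2q/p<1$. Since every $p_i$ exceeds $K$, for $|T-T_S|\le K$ we have
\[
\lfloor T/p_i\rfloor=\begin{cases}a^S_i+1&\text{if }i\in S\text{ and }T\ge T_S,\\ a^S_i&\text{otherwise.}\end{cases}
\]
This gives (2). It also gives (1), since the two vectors have sums $T_S-1$ and $T_S-1+|S|\in[T_S,T_S+K]$.
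\end{proof}

\subsubsection{Placing Clients and Facilities}

Color the equations greedily with colors $1,\ldots,q$. Two equations get different colors whenever their locations are within distance $2R$ in $H$ in every coordinate. By Lemma~\ref{lem:system}(2), this needs $q\le4N(C_1/m)^s(D+1)^{2Rs}$ colors. Since $(D+1)^{2R}\le m^{1/4}$ and $8C_1\le m^{1/4}$, the number of groups is
\begin{equation}\label{eq:groups}
l=q+1\le8N\big(C_1m^{-3/4}\big)^s\le N/m^{s/2}.
\end{equation}

For points or locations $x,y$, put $\Delta(x,y)=\max_i\delta(x_i,y_i)$. For $r\in[R]$, let $B_r(e)$ be the set of points $x$ with $\Delta(x,h(e))\le r$. The coloring ensures that
\begin{equation}\label{eq:disjoint}
B_R(e)\cap B_R(e')=\emptyset\quad\text{for distinct equations $e,e'$ of the same color.}
\end{equation}
In particular, the equations containing a variable $v$ have distinct colors. Let $S_v$ be the set of these colors.

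Let $k$ be the number of variables, and put $\omega=\lambda\eta/100$ and $K=\lceil2Rk|E|/\omega\rceil$. Take the fairness bounds of Lemma~\ref{lem:bounds}. The points are as follows.
\begin{enumerate}
\item The $j$-th variable $v$ has a \emph{site} with location $h(v)$, side $1$ and offset $j\omega/k$. The site holds one facility, and clients with color counts $a^{S_v}$.
\item Each equation $e$ has one client of its own color, with location $h(e)$, side $0$ and offset $0$.
\end{enumerate}
For now we allow points to coincide, and we allow extra copies of a facility at its site.

\subsubsection{Analysis and Running Time}

\begin{lemma}\label{lem:gap}
If $E$ is satisfiable, there is a solution of cost at most $(1-\lambda+\omega)|E|$. If every assignment violates at least $\eta|E|$ equations, then every solution costs at least $(1-\lambda+\lambda\eta R/4)|E|$.
\end{lemma}

\begin{proof}
Given a satisfying assignment, leave the clients of each site where they are. Send the client of each equation to the site of its true variable. The cluster at $v$ has counts $a^{S_v}$ or $a^{S_v}+\mathbf 1_{S_v}$, so it is fair. An equation is close to its variables, so its client pays at most $\sum_i2^{-i}+\omega=1-\lambda+\omega$.

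For the second claim, take any solution and merge the clusters served at the same site. This keeps them fair. Suppose first that the size of the cluster at some site $v$ differs from $T_{S_v}$ by more than $K$. Then at least $K$ clients leave or enter that site, and each pays at least $\omega/k$. The cost is at least $2R|E|$, which exceeds the claimed bound.

Otherwise, Lemma~\ref{lem:bounds}(2) gives a bit $z_v$ for every variable $v$. Let $e$ be an equation violated by $z$, let $i$ be its color, and let $r\in[R]$. The ball $B_r(e)$ contains the sites of all variables of $e$. By \eqref{eq:disjoint}, it contains no other site $v$ with $i\in S_v$, and no client of another equation of color $i$. Let $a$ be the sum of $a_i^{S_v}$ over the sites in the ball. The ball contains $a+1$ clients of color $i$, while its facilities serve $a+\sum_{v\in e}z_v\ne a+1$ such clients. Hence some client of color $i$ \emph{crosses} the pair $(e,r)$, meaning that exactly one of the client and its facility lies in $B_r(e)$. At least $R\eta|E|$ pairs are crossed.

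Now consider a client $x$ served at $y$, and count the pairs $(e,r)$ that it crosses, where $e$ has the color of $x$. By \eqref{eq:disjoint}, at most two equations are involved. For each, the triangle inequality allows at most $\Delta(x,y)$ radii. So the count is at most $2\Delta(x,y)$.
\begin{itemize}
\item If $x$ belongs to a site, it pays at least $\lambda\Delta(x,y)$.
\item If $x$ belongs to an equation, then $x$ and $y$ are on different sides, so $x$ pays at least $1-\lambda+\lambda\max\{\Delta(x,y)-1,0\}$. When $\Delta(x,y)\le1$, it crosses no pair. When $\Delta(x,y)\ge2$, it crosses at most $2\Delta(x,y)\le4(\Delta(x,y)-1)$ pairs.
\end{itemize}
Thus each equation client pays a base amount $1-\lambda$, and every client pays at least $\lambda/4$ more for each pair it crosses. Summing proves the claim.
\end{proof}

We can now state the reduction, which needs no complexity assumption.

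\begin{theorem}\label{thm:reduction}
For every $\eta_0\in(0,1)$ there are constants $c_0>0$, $d_0$ and $C_2$ with the following property. Let $\varphi$ be a formula with at most $N$ variables and at most $N$ clauses. Let an integer $d\ge d_0$ and a rational $\epsilon\in(0,c_0d]$ satisfy $M=(d/\epsilon)^d\le\sqrt N$. In polynomial time one can compute a number $U>0$ and a fair $k$-median instance of size $n=N^{C_2}$, with doubling dimension at most $d$ and $l\le N/M^{c_0}$ groups, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, there is a solution of cost at most $U$;
\item if $\unsat(\varphi)\ge\eta_0N$, there is no solution of cost at most $(1+\epsilon)U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=2^{\lfloor d/A\rfloor}$ and $s=\lceil2c_0\log M/\log m\rceil$. For $d_0$ large enough, $m\ge m_0$ and $\log m\ge d/(2A)$. We will choose $c_0\le1/2$, so that $M\ge2^d$ and
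\[
m^s\le mM^{2c_0}\le M^2\le N .
\]
Hence the construction applies. Lemma~\ref{lem:dim} bounds the dimension by $d$, and \eqref{eq:groups} gives $l\le N/M^{c_0}$.

The numbers $k$, $|E|$, $q$, $R$ and $1/\omega$ are all $N^{O(1)}$. So are $K$, the size of the instance and the construction time. Pad the instance with copies of one facility to reach size $n=N^{C_2}$. Then shift each offset by at most $\omega/n$ so that all points are distinct. This changes the cost of any solution by at most $2\omega$.

Put $U=(1-\lambda+3\omega)|E|$, and note that $U\le|E|$. Lemmas~\ref{lem:system} and~\ref{lem:gap} give (1). In case (2), every solution costs at least
\[
U+(\lambda\eta R/4-5\omega)|E|\ \ge\ (1+\lambda\eta R/5)\,U .
\]
It remains to check that $\epsilon\le\lambda\eta R/6$. We have $R=\Omega(d)$ and $\lambda\eta=\eta_0(2C_1^2)^{-s}/12$. So $\lambda\eta R/6\ge d/C_3^s$ for a constant $C_3\ge2$ that does not depend on $c_0$. Also $s\le1+4Ac_0\log(d/\epsilon)$. Choose $c_0$ so that $4Ac_0\log C_3\le1/2$ and $c_0\le C_3^{-2}$. Then
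\[
C_3^s\le C_3\sqrt{d/\epsilon}\le d/\epsilon,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta_0$ and $C_0$ from Lemma~\ref{lem:pcp}. Choose a positive rational $c\le\min\{c_0/2,1/(2C_2)\}$, and let $C\ge\max\{d_0,\,2(C_0+2)/c_0\}$. Suppose that the stated algorithm exists.

Given a 3CNF with $N_0$ clauses, apply Lemma~\ref{lem:pcp} and put $n=N^{C_2}$. Since $M\le n^c\le\sqrt N$, Theorem~\ref{thm:reduction} applies with $d(n)$ and $\epsilon(n)$. Run the algorithm up to its time bound, and accept if it returns a valid solution of cost at most $(1+\epsilon)U$. This accepts satisfiable inputs with probability at least $2/3$, and never accepts the others.

We have $lM^c\le N/M^{c_0/2}\le N/(\log N)^{C_0+2}$. Hence the logarithm of the total running time is
\[
O\big(n^c+lM^c\log n\big)=O\big(\sqrt N+N/(\log N)^{C_0+1}\big)=o(N_0),
\]
which contradicts the randomized ETH.
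\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
For (1), take $\epsilon=1/\lceil\log n\rceil$, so that $(\log n)^d\le M=n^{o(1)}$. For (2), with target ratio $r$, take $\epsilon=\lceil r\rceil$, so that $d^{d/2}\le M\le d^d$ for large $n$. For (3), take $\epsilon=cd$, so that $M=c^{-d}\ge2^d$. In each case the hypotheses of Theorem~\ref{thm:main} hold for large $n$, once $c'$ is small enough and $C'$ is large enough.
\end{proof}

The reduction also says something when $d$ and $\epsilon$ are both constant. After the reduction of occurrences \cite{PY}, the randomized Gap-ETH \cite{DinurGap,MR} reads as follows. For some $\eta_0,\kappa>0$, no randomized algorithm with running time $2^{\kappa N}N^{O(1)}$ distinguishes the two cases of Theorem~\ref{thm:reduction}.

\begin{corollary}\label{cor:gap}
Assume the randomized Gap-ETH. There are constants $c_0,\kappa,d_0>0$ such that, for every fixed $d\ge d_0$ and every fixed rational $\epsilon\in(0,c_0d]$, fair $k$-median in doubling dimension $d$ has no $(1+\epsilon)$-approximation with running time $2^{\kappa l(d/\epsilon)^{c_0d}}n^{O(1)}$.
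\end{corollary}

\begin{proof}
For large $N$ we have $M\le\sqrt N$, and Theorem~\ref{thm:reduction} gives $lM^{c_0}\le N$. Such an algorithm would distinguish the two cases in time $2^{\kappa N}N^{O(1)}$.
\end{proof}

\section{Conclusions}

Under the randomized ETH and in the range of Theorem~\ref{thm:main}, a $(1+\epsilon)$-approximation for exactly fair $k$-median needs the exponent $l\cdot(d/\epsilon)^{\Omega(d)}$. The split-tree algorithm of Wu, Feng and Wang has the exponent $l\cdot(d\log n/\epsilon)^{O(d)}$. The two agree up to the constant multiplying $d$ when $d/\epsilon\ge(\log n)^{\Omega(1)}$. The hardness comes from the assignment alone, since a facility may be opened at every site of our instances.

Outside that regime, a factor $(\log n)^{O(d)}$ separates the two exponents. In particular, our proof does not exclude a constant ratio in time $n^{O(l)}$ for constant $d$. It also gives no bound for a fixed number of groups or for Euclidean metrics.

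\end{document}
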